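# Distribution-Free Learning of ACC⁰ and Noisy Parities from Minimum Circuit Size

Claude

*Autonomous unpublished manuscript*

## Abstract

An efficient algorithm for the Minimum Circuit Size Problem (MCSP) yields learning algorithms that make membership queries (Carmosino, Impagliazzo, Kabanets, and Kolokolova, CCC 2016). Goldberg and Kabanets (CCC 2023) removed the queries for efficiently samplable example distributions, at the price of replacing circuit size by time-bounded Kolmogorov complexity.

We obtain learning from random examples from circuit size itself, for restricted concept classes but over *every* distribution of examples. Assuming $\mathsf{MCSP}\in\mathsf{BPP}$, we give uniform randomized algorithms that

- PAC-learn $\mathsf{ACC}^0$, and majorities of $\mathsf{ACC}^0$ circuits, in quasipolynomial time;
- reach error $(1+\eta)\,\mathsf{opt}+\varepsilon$ under arbitrary label noise, for any constant $\eta>0$, in quasipolynomial time for these classes and in polynomial time for parities, conjunctions, and constant-degree polynomials over $\mathbb F_2$; and
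- refute most 3-CNF formulas with a sufficiently large linear number of clauses, in polynomial time.

The last item shows that Feige's hypothesis for randomized algorithms implies $\mathsf{MCSP}\notin\mathsf{BPP}$. Our learners are improper. The method uses a worst-case algorithm for MCSP rather than a natural property, and it does not reach all of $\mathsf{P/poly}$.

**Keywords and phrases** learning, Minimum Circuit Size Problem, meta-complexity, refutation

## 1 Introduction

An algorithm that recognizes simple objects ought to help in finding simple explanations of data. How far this idea can be made to work depends on how simplicity is measured and on how the learner receives its data.

In Valiant's PAC model [33], the learner receives independent pairs $(x,f(x))$ and must predict $f$ on fresh inputs. It has no control over the points $x$, and it must succeed whatever their distribution is. The agnostic model [26] allows arbitrary labels as well, and compares the learner with the best concept in a given class. Two common relaxations are to restrict the distribution and to let the learner make *membership queries* to $f$.

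The Minimum Circuit Size Problem asks whether a given truth table has a circuit of a given size. Carmosino et al. [8] showed that an algorithm for MCSP, or just a natural property [31], lets one learn circuits with both relaxations in place: their learner makes queries and works over the uniform distribution. Binnendyk et al. [6] extended this to samplable distributions, still with queries.

Goldberg and Kabanets [13] considered the problem of doing without the queries, and singled out $\mathsf{AC}^0[p]$ as a class of particular interest. They learned $\mathsf{P/poly}$ from random examples, over samplable distributions, from algorithms for the Kolmogorov complexity problems MKTP and $\mathsf{MK^tP}$. Their argument exploits the precision with which those measures count bits, and it does not carry over to circuit size.

We show that circuit size also gives learning from random examples. For the classes we can handle, both relaxations disappear.

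▶ **Theorem 1** (Learning $\mathsf{ACC}^0$ from MCSP: Informal version). *If $\mathsf{MCSP}\in\mathsf{BPP}$, then $\mathsf{ACC}^0$ and $\mathsf{MAJ}\circ\mathsf{ACC}^0$ are PAC-learnable in quasipolynomial time from random examples, over every distribution. They are also agnostically learnable in quasipolynomial time, to within any constant excess error.*

These classes contain $\mathsf{AC}^0[p]$, polynomial-size DNF, and halfspaces with polynomially bounded integer weights. For comparison, the unconditional distribution-free algorithm of Klivans and Servedio [27] for DNF takes time $2^{\tilde O(n^{1/3})}$.

For several basic agnostic problems, our reduction runs in polynomial time.

▶ **Theorem 2** (Agnostic learning from MCSP: Informal version). *If $\mathsf{MCSP}\in\mathsf{BPP}$, then parities, conjunctions, and constant-degree polynomials over $\mathbb F_2$ are agnostically learnable in polynomial time from random examples, over every distribution, to within any constant excess error.*

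The method also applies outside learning. Feige's hypothesis [10] says that no efficient algorithm refutes most 3-CNF formulas with $\Delta n$ clauses, however large the constant $\Delta$ is. Hirahara and Santhanam [21] showed that it implies hardness of MKTP. We obtain worst-case hardness of MCSP.

▶ **Theorem 3** (Refutation from MCSP: Informal version). *If $\mathsf{MCSP}\in\mathsf{BPP}$, then Feige's hypothesis fails for bounded-error randomized algorithms. It fails even when an adversary chooses the variables of each clause and only the signs are random.*

These theorems are incomparable with those of [13]. We use circuit size and allow all distributions, while [13] covers all of $\mathsf{P/poly}$ and has results from average-case assumptions. We do not settle whether a natural property alone gives learning from random examples.

### 1.1 Results

Labels and concepts take values in $\{\pm1\}$. For a distribution $\mathcal D$ on $\{0,1\}^n\times\{\pm1\}$, let $\mathsf{err}_{\mathcal D}(h)=\Pr_{(x,y)\sim\mathcal D}[h(x)\ne y]$. We write $\mathsf{opt}$ for the least error of a concept in the class under discussion. A learner sees only independent samples from $\mathcal D$ and may output any circuit.

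Our learning results follow from one theorem about combinations of polynomial phases. Write $\mathrm e(\theta)=\exp(2\pi i\theta)$.

▶ **Definition 4.** *A function $f:\{0,1\}^n\to\{\pm1\}$ has a $(d,A,\xi)$-representation if there are finitely many real polynomials $P_j$ of degree at most $d$ and complex numbers $\alpha_j$ such that $\sum_j|\alpha_j|\le A$ and, for every $x$,*
$$\Big|f(x)-\sum_j\alpha_j\,\mathrm e(P_j(x))\Big|\le\xi .$$

▶ **Theorem 5.** *There is a randomized algorithm with oracle access to MCSP that has the following property. It takes integers $n\ge2$, $1\le d\le n$, $A\ge1$, parameters $\eta,\varepsilon,\delta\in(0,1)$, and samples from an arbitrary distribution $\mathcal D$. For every $f$ with a $(d,A,\eta/12)$-representation, with probability at least $1-\delta$ it outputs a circuit $h$ with MCSP gates such that*
$$\mathsf{err}_{\mathcal D}(h)\le(1+\eta)\,\mathsf{err}_{\mathcal D}(f)+\varepsilon .$$
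*Its running time is*
$$n^{O(d)}\cdot(nA/\eta)^{O(A^2/\eta^2)}\cdot\mathsf{poly}(1/\varepsilon,\log(1/\delta)).$$
*If $\mathsf{MCSP}\in\mathsf{BPP}$, the same holds with no oracle and with $h$ an ordinary circuit.*

**Proof.** Lemmas 19 and 20 give the oracle algorithm. If $\mathsf{MCSP}\in\mathsf{BPP}$, amplify its algorithm and fix the coins at random, as in [1]. With probability $1-\delta$, this gives polynomial-size circuits that are correct on all inputs of the required lengths. Substitute these for the oracle and rescale $\delta$. ◀

**Learning constant-depth circuits.** For a constant $a$, let $\mathcal C_a$ consist of the majorities of at most $n^a$ circuits, each of size at most $n^a$ and depth at most $a$. These circuits may use NOT gates and unbounded fan-in AND, OR, and $\mathrm{MOD}_q$ gates, for some $q\le a$. The formal version of Theorem 1 is as follows.

▶ **Theorem 6.** *Suppose $\mathsf{MCSP}\in\mathsf{BPP}$, and fix $a$. Over every distribution, $\mathcal C_a$ is learnable to error $(1+\eta)\mathsf{opt}+\varepsilon$, with probability $1-\delta$, in time*
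$$2^{(\eta^{-1}\log n)^{O(1)}}\cdot\mathsf{poly}(1/\varepsilon,\log(1/\delta)).$$

**Proof.** Apply Theorem 5 to the representations in Lemma 22. ◀

For ordinary PAC learning we have $\mathsf{opt}=0$, and we can take $\eta=1/2$.

**Learning in polynomial time.** The next statement makes Theorem 2 precise.

▶ **Theorem 7.** *Suppose $\mathsf{MCSP}\in\mathsf{BPP}$, and fix $d\ge1$ and $\eta\in(0,1)$. Over every distribution, conjunctions and degree-$d$ polynomials over $\mathbb F_2$ are learnable to error $(1+\eta)\mathsf{opt}+\varepsilon$, with probability $1-\delta$, in time $\mathsf{poly}(n,1/\varepsilon,\log(1/\delta))$.*

**Proof.** Apply Theorem 5 to the representations in Lemma 21. ◀

**Refutation at constant density.** Finally, we state Theorem 3 formally.

▶ **Theorem 8.** *There are a constant $\Delta$ and a randomized polynomial-time algorithm with oracle access to MCSP such that, for all large $n$ and all $m\ge\Delta n$:*

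- *on every satisfiable 3-CNF with $n$ variables and $m$ clauses, it outputs "unsatisfiable" with probability at most $0.01$;*
- *for every choice of the variables in the $m$ clauses, and for at least $93\%$ of the choices of signs, it outputs "unsatisfiable" with probability at least $0.93$.*

**Proof.** This is derived from Theorem 23 in Section 4.4. ◀

### 1.2 Techniques

As in [19, 13], we learn by first solving a refutation problem [28, 32]. We are given points $x_1,\dots,x_m$ and labels $b\in\{\pm1\}^m$. We must tell labels that correlate with some concept from uniformly random labels.

The approach of [13] measures the complexity of the string $(x_1,\dots,x_m,b)$. For circuit size, this meets two obstacles. First, the labels make up only a $1/(n+1)$ fraction of the string, which is far below the relative error in the classical estimates of circuit size. Second, an optimal circuit for the string delivers one bit per evaluation, whereas computing a label may require all $n$ bits of an example at once.

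#### 1.2.1 The marginal cost of a row

Consider parities first. Form a truth table with $K$ rows, each listing the values of a fresh random parity on $x_1,\dots,x_m$. A circuit for this table needs to store the examples only once. For $K\gg n$, the table is therefore much cheaper than one with $K$ uniformly random rows.

Now move between these two tables one row at a time. On average, replacing a parity row by a random row must raise the circuit size by almost $m/\log m$. The unknown cost of the examples has been spread over $K$ steps, so it no longer matters.

Our test picks one of these hybrid tables, multiplies its last parity row by $b$, and asks MCSP how much the size grows.

- If $b$ is random, the row becomes random, and the expected growth is almost $m/\log m$.
- If $b$ has correlation $\gamma$ with a parity, write it as that parity times an error pattern $u$. A random parity times a fixed parity is again a random parity, so only $u$ affects the distribution of the table. Since $u$ is biased, a separate circuit with $(1-\Omega(\gamma^2))m/\log m$ gates can supply it.

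Nothing here requires us to evaluate the target concept inside an optimal circuit. Nor do we assume anything about where the points or the errors came from.

#### 1.2.2 From parities to $\mathsf{ACC}^0$

The argument needs only that multiplying a random row by the target leaves the distribution of the row roughly unchanged, in Hamming distance. We therefore take as rows the top bits of random low-degree polynomials modulo a power of two. This is the rounded linear function of [5], whose approximate key homomorphism is familiar in cryptography [7].

A short Fourier calculation shows that these rows absorb any labels that correlate with a polynomial phase. The middle-bit representation of $\mathsf{ACC}^0$ [16, 4] then supplies the phases.

### 1.3 Related Work

Hirahara and Nanashima [19] obtained agnostic learning over samplable distributions from average-case easiness of NP, and [13] weakened the assumption. Later work obtains inductive inference from algorithms for time-bounded Kolmogorov complexity [20]. The survey [14] covers this area. Agnostic learning from tolerant natural properties [9] uses queries and the uniform distribution. Karchmer [25] learns from random examples over arbitrary distributions using natural proofs from communication complexity, but with the concept drawn at random.

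An algorithm for MCSP inverts polynomial-time functions on average [2], and so handles parities with *random* noise. We do not know how to handle adversarial errors in that way. The multi-output and partial versions of MCSP are NP-hard under randomized reductions [23, 17], so worst-case algorithms for them give learning directly. For MCSP itself, Hirahara and Ilango [18] prove NP-hardness under quasipolynomial-time reductions, given cryptographic and complexity assumptions; see [22] for a recent discussion. Our reductions are unconditional.

The closest technical precedent is due to Golovnev et al. [15]. They solve the coin problem with MCSP by combining a hybrid argument on expected circuit size with upper bounds for biased truth tables. Spreading a fixed cost over many samples is also central to the reductions to MKTP of Allender et al. [3]. What we add is the use of a hybrid table to account for an arbitrary list of examples, together with the absorption of the unknown concept. The passage from refutation to learning in Section 4.2 follows known arguments [28, 32, 24, 12].

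## 2 Preliminaries

Logarithms are base 2. We identify $+1$ with the bit $0$ and $-1$ with the bit $1$. For $u,v\in\{\pm1\}^m$, we write $u\cdot v$ for the coordinatewise product and $\mathrm{avg}(u)=\frac1m\sum_tu_t$.

### 2.1 Circuit Size

Fix any basis of gates of fan-in at most two that contains AND, OR, and NOT. The size of a circuit is its number of gates. All our proofs work whether or not NOT gates are counted.

▶ **Definition 9** (MCSP). *For a truth table $T$, let $\mathsf{CC}(T)$ be the least size of a circuit computing $T$. Then $\mathsf{MCSP}=\{(T,s):\mathsf{CC}(T)\le s\}$.*

An MCSP oracle lets us compute $\mathsf{CC}$ in polynomial time. When $K$ and $m$ are powers of two, we view a $K\times m$ table as the truth table of a function of the row and column indices.

▶ **Lemma 10** (Shannon). *There is a constant $\ell_0$ such that, for $\ell\ge\ell_0$ and $N=2^\ell$, a uniform $T\in\{\pm1\}^N$ satisfies $\mathbb E[\mathsf{CC}(T)]\ge N/\ell-1$.*

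**Proof.** For some constant $c$ and all $S\ge\ell$, at most $(cS)^S$ functions have size at most $S$ [34, Chapter 4]. For $S=N/\ell$ and large $\ell$, this number is at most $2^{N-S}$. Hence the expectation is at least $S(1-2^{-S})\ge S-1$. ◀

▶ **Lemma 11.** *Let $T'$ be obtained from a $2^\kappa\times m$ table $T$ by multiplying one row by $u\in\{\pm1\}^m$. Then*
$$|\mathsf{CC}(T')-\mathsf{CC}(T)|\le\mathsf{CC}(u)+2\kappa+5 .$$

**Proof.** Test the row index with at most $2\kappa$ gates. Take the AND of the result with a circuit for $u$, and XOR this into a circuit for $T$ using four more gates. The roles of $T$ and $T'$ are symmetric. ◀

### 2.2 Circuits for Biased Strings

For $0\le\gamma\le1/2$ and a string $v$ over $\{\pm1\}$, define
$$I_\gamma(v)=\sum_t\log\frac{2}{1+\gamma v_t}.$$
Thus $2^{-I_\gamma(v)}$ is the probability of $v$ under independent symbols of mean $\gamma$. Each summand lies between $\log(4/3)$ and $2$.

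The next bound is classical in its asymptotic form [29, 30]. We need an error term that is uniform in $\gamma$, so we give a proof. It is Lupanov's construction with Tunstall's parsing.

▶ **Lemma 12.** *There is a constant $c_1$ such that, for all $\mu\ge2$, $m=2^\mu$, $0\le\gamma\le1/2$, and $u\in\{\pm1\}^m$,*
$$\mathsf{CC}(u)\le\frac{I_\gamma(u)}{\mu}+c_1\frac{m\log\mu}{\mu^2}.$$

**Proof.** By enlarging $c_1$, we may assume that $\mu$ is large. Let $\theta=\mu-6\log\mu\ge\mu/2$, and let $L$ be a power of two with $\mu^2\le L<2\mu^2$. Split $u$ into $m/L$ blocks of length $L$. An input then consists of a block number $q$ and a position $p$ within the block.

Cut each block into *phrases* from left to right. A phrase ends as soon as its $I_\gamma$-value reaches $\theta$, or when the block ends. The total number of phrases is at most $I_\gamma(u)/\theta+m/L$.

Every phrase is a node of the finite full binary tree whose internal nodes are the strings $v$ with $I_\gamma(v)<\theta$. The values $2^{-I_\gamma(v)}$ at the leaves sum to $1$, and each exceeds $2^{-\theta-2}$. The tree therefore has fewer than $2^{\theta+3}=8m/\mu^6$ nodes.

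For each phrase $v$ and each position $a$ at which it starts in some block, define two functions:

- $C_{a,v}(q)$ is true if block $q$ has the phrase $v$ starting at $a$;
- $R_{a,v}(p)$ is true if $v$, placed at $a$, covers position $p$ with the symbol $-1$.

The function with truth table $u$ is
$$\bigvee_{a,v}\big(C_{a,v}(q)\wedge R_{a,v}(p)\big).$$

Computing all minterms of $p$ and all minterms of $q$ takes $O(L+m/L)$ gates. Given these, all the functions $C_{a,v}$ together take at most one OR gate for each phrase occurrence in $u$. The remaining work takes $O(L)$ gates per pair $(a,v)$, hence $O(L^2m/\mu^6)$ gates in total.

The size is thus at most $I_\gamma(u)/\theta+O(m/\mu^2)$. Finally, $I_\gamma(u)\le2m$ gives $I_\gamma(u)/\theta\le I_\gamma(u)/\mu+24m\log\mu/\mu^2$. ◀

▶ **Corollary 13.** *Let $m=2^\mu$ with $\mu\ge2$, and let $\sigma=m/\mu$ and $c_2=1+c_1$.*

1. *Every $u\in\{\pm1\}^m$ satisfies $\mathsf{CC}(u)\le\big(1+c_1\frac{\log\mu}{\mu}\big)\sigma\le c_2\sigma$.*
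2. *If $0\le\gamma\le1/2$ and a random $u\in\{\pm1\}^m$ satisfies $\mathbb E[\mathrm{avg}(u)]\ge\gamma$, then $\mathbb E[\mathsf{CC}(u)]\le\big(1-\frac{\gamma^2}{2}+c_1\frac{\log\mu}{\mu}\big)\sigma$.*

**Proof.** Item 1 holds because $I_0(u)=m$. For item 2, note that $I_\gamma(u)$ is a non-increasing affine function of $\mathrm{avg}(u)$. Its value at $\mathrm{avg}(u)=\gamma$ is $mH_2(\frac{1-\gamma}{2})\le m(1-\gamma^2/2)$, where $H_2$ is the binary entropy. Take expectations in Lemma 12. ◀

Item 2 assumes no independence among the coordinates of $u$.

### 2.3 Polynomials for $\mathsf{ACC}^0$

We use the following form of the theorem of Green, Köbler, and Torán.

▶ **Theorem 14** ([16], as stated in [4, Theorem 2.10]). *Let $g:\{0,1\}^n\to\{0,1\}$ have an $\mathsf{ACC}^0$ circuit of polynomial size. For every integer $\lambda\ge1$, there are an integer $k\ge\lambda$ and an integer polynomial $F$ of degree $(\lambda\log n)^{O(1)}$ such that, for all $x$,*
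$$F(x)\equiv g(x)\,2^k+E(x)\pmod{2^{k+\lambda}},\qquad |E(x)|\le2^{k-\lambda}.$$
*The implied constants depend only on the depth, the modulus, and the polynomial size bound.*

## 3 Measuring the Marginal Cost of a Row

▶ **Definition 15** (Absorption). *A distribution $\nu$ on $\{\pm1\}^m$ $\gamma$-absorbs a string $b\in\{\pm1\}^m$ if there are jointly distributed $c,c'$, each with marginal distribution $\nu$, such that $\mathbb E[\mathrm{avg}(b\cdot c\cdot c')]\ge\gamma$.*

The pair $(c,c')$ is used only in the analysis, and need not be efficiently samplable. Put $c_0=\max\{c_1+1,\ell_0\}$.

▶ **Theorem 16.** *Let $0<\gamma\le1/2$, $\zeta=\gamma^2/2000$, $m=2^\mu$, $K=2^\kappa$, and $\sigma=m/\mu$. Let $\nu$ be a distribution on $\{\pm1\}^m$. Suppose that*

- **(A1)** *$1\le\kappa\le\zeta\mu$ and $c_0\log\mu\le\zeta\mu$;*
- **(A2)** *every $K\times m$ table whose rows all lie in the support of $\nu$ has circuit size at most $\zeta K\sigma$.*

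*There is a test that uses samples from $\nu$ and an MCSP oracle, runs in time $\mathsf{poly}(m)$, and behaves as follows on input $b\in\{\pm1\}^m$.*

- ***Soundness:*** *For every $b$ that $\nu$ $\gamma$-absorbs, it outputs "correlative" with probability at least $0.99$.*
- ***Completeness:*** *For at least $99\%$ of all $b$, it outputs "random" with probability at least $0.99$.*

**Proof.** By (A1), we have $\mu\ge1/\zeta\ge8000$, so $2\kappa+5\le\mu\le m/\mu^2$. It follows that
$$c_1\frac{\log\mu}{\mu}\,\sigma+2\kappa+5\;\le\;c_0\frac{\log\mu}{\mu}\,\sigma\;\le\;\zeta\sigma. \tag{1}$$
In particular, $\zeta\sigma\ge1$. Condition (A1) also gives $\mu\ge\ell_0$.

For $0\le j\le K$, let $T_j$ be a random $K\times m$ table with independent rows. Its first $j$ rows are drawn from $\nu$ and the others are uniform. For $j\ge1$, let $T_j[b]$ be $T_j$ with row $j$ multiplied by $b$. For uniform $j\in\{1,\dots,K\}$, define
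$$Z(b)=1+\zeta-\frac{\mathsf{CC}(T_j[b])-\mathsf{CC}(T_j)}{\sigma},\qquad z(b)=\mathop{\mathbb E}_{j,\,T_j}[Z(b)].$$
Lemma 11, Corollary 13(1), and Eq. (1) show that we always have
$$0\le Z(b)\le2+2\zeta. \tag{2}$$

**The test.**

1. Draw $O(\gamma^{-4})$ independent samples of $Z(b)$, computing circuit sizes with the oracle.
2. Output "correlative" if their mean is at least $\gamma^2/3$, and "random" otherwise.

By Eq. (2) and Hoeffding's inequality, the mean is within $\gamma^2/8$ of $z(b)$ with probability at least $0.99$. The time is $\mathsf{poly}(m)$, since $K\le m$ and $1/\gamma\le m$.

**Correlative Case (Soundness).** Let $(c,c')$ be as in Definition 15. Fix $j$ and all rows other than row $j$, and write $T(r)$ for the table whose row $j$ is $r$. Since $c$ and $c'$ have the same distribution,
$$\begin{aligned}
\mathbb E\big[\mathsf{CC}(T(b\cdot c))-\mathsf{CC}(T(c))\big]
&=\mathbb E\big[\mathsf{CC}(T(b\cdot c))-\mathsf{CC}(T(c'))\big]\\
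&\le\mathbb E[\mathsf{CC}(b\cdot c\cdot c')]+2\kappa+5 &&\text{(Lemma 11)}\\
&\le(1-\gamma^2/2+\zeta)\,\sigma. &&\text{(Corollary 13(2), Eq. (1))}
\end{aligned}$$
Averaging over $j$ and the other rows gives $z(b)\ge\gamma^2/2$. As $\frac12-\frac18>\frac13$, an accurate estimate leads to the answer "correlative".

**Random Case (Completeness).** If $b$ is uniform, then $T_j[b]$ is distributed as $T_{j-1}$. The average over $j$ therefore telescopes:
$$\mathop{\mathbb E}_b[z(b)]=1+\zeta-\frac{\mathbb E[\mathsf{CC}(T_0)]-\mathbb E[\mathsf{CC}(T_K)]}{K\sigma}.$$
The table $T_0$ is uniform, so Lemma 10 gives
$$\mathbb E[\mathsf{CC}(T_0)]\ge\frac{Km}{\mu+\kappa}-1\ge\frac{K\sigma}{1+\zeta}-1\ge(1-2\zeta)K\sigma .$$
By (A2), $\mathsf{CC}(T_K)\le\zeta K\sigma$. Hence $\mathbb E_b[z(b)]\le4\zeta$.

By Eq. (2), $z(b)$ is nonnegative. Markov's inequality shows that $z(b)\le400\zeta=\gamma^2/5$ for at least $99\%$ of all $b$. As $\frac15+\frac18<\frac13$, an accurate estimate for such a $b$ leads to the answer "random". ◀

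## 4 Learning and Refutation from MCSP

### 4.1 Refuting Correlation with Polynomial Phases

Fix $n\ge2$, $1\le d\le n$, and $0<\gamma\le1$. Let $B\le n^{2d}$ be the number of multilinear monomials of degree at most $d$, and let $Q$ be the least power of two with $Q\ge16B/\gamma$. Let $\mathcal G$ be the additive group of multilinear polynomials of degree at most $d$ over $\mathbb Z_Q$.

For $w\in\mathbb Z_Q$, set $\mathrm{top}(w)=+1$ if $w\in\{0,\dots,Q/2-1\}$, and $\mathrm{top}(w)=-1$ otherwise. Given any list $X=(x_1,\dots,x_m)$ of points in $\{0,1\}^n$ and any $R\in\mathcal G$, define the row
$$c_R=\big(\mathrm{top}(R(x_1)),\dots,\mathrm{top}(R(x_m))\big).$$
Let $\nu_X$ be the distribution of $c_R$ for uniform $R\in\mathcal G$.

▶ **Lemma 17.** *Suppose that some real polynomial $P$ of degree at most $d$ satisfies*
$$\Big|\frac1m\sum_tb_t\,\mathrm e(P(x_t))\Big|\ge\gamma. \tag{3}$$
*Then $\nu_X$ $(\gamma/3)$-absorbs $b$.*

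**Proof.** For $W\in\mathcal G$, put
$$\rho(W)=\frac1m\sum_tb_t\cos\big(2\pi W(x_t)/Q\big).$$
Let $W^*$ maximize $\rho$, and let $\rho^*=\rho(W^*)$. Adding the constant $Q/2$ to $W$ negates $\rho(W)$, so $|\rho(W)|\le\rho^*$ for all $W$.

We first bound $\rho^*$ from below. We may take $P$ to be multilinear. After adding a constant to $P$, the average in Eq. (3) is real and at least $\gamma$. Rounding each coefficient to the nearest multiple of $1/Q$ changes each $\mathrm e(P(x_t))$ by at most $\pi B/Q\le\gamma/5$. Thus $\rho^*\ge4\gamma/5$.

For uniform $R$, take $c=c_R$ and $c'=c_{R+W^*}$. Both have distribution $\nu_X$. Each value $R(x_t)$ is uniform in $\mathbb Z_Q$, because the constant coefficient of $R$ is uniform. A shift by $\pm w$, with $0\le w\le Q/2$, changes $\mathrm{top}$ at exactly $2w$ residues. Therefore
$$\mathbb E[c_tc'_t]=\Lambda\big(W^*(x_t)/Q\big),\qquad\text{where }\Lambda(\theta)=1-4\,\mathrm{dist}(\theta,\mathbb Z).$$

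The triangle wave $\Lambda$ has the absolutely convergent Fourier series
$$\Lambda(\theta)=\frac8{\pi^2}\sum_{k=1,3,5,\dots}\frac{\cos(2\pi k\theta)}{k^2},$$
and the sum of $k^{-2}$ over these $k$ is $\pi^2/8$. Each multiple $kW^*$ lies in $\mathcal G$, so $\rho(kW^*)\ge-\rho^*$. Consequently,
$$\mathbb E[\mathrm{avg}(b\cdot c\cdot c')]=\frac8{\pi^2}\sum_{k=1,3,5,\dots}\frac{\rho(kW^*)}{k^2}\ge\frac8{\pi^2}\Big(2-\frac{\pi^2}8\Big)\rho^*\ge0.6\,\rho^*\ge\frac\gamma3 .$$
◀

▶ **Theorem 18.** *Given $n,d,\gamma$, one can compute a number $m$ with*
$$100/\gamma^2\le m\le n^{O(d)}(n/\gamma)^{O(1/\gamma^2)}$$
*for which there is a $\mathsf{poly}(m)$-time randomized test with an MCSP oracle that has the following property. For every $X\in(\{0,1\}^n)^m$, on input $(X,b)$:*

- *if Eq. (3) holds for some real $P$ of degree at most $d$, it outputs "correlative" with probability at least $0.99$;*
- *for at least $99\%$ of all $b$, it outputs "random" with probability at least $0.99$.*

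**Proof.** We apply Theorem 16 to $\nu_X$ with parameter $\gamma/3$, so that $\zeta=\gamma^2/18000$. By Lemma 17, it suffices to choose $K$ and $m$ satisfying (A1) and (A2).

Consider a table with rows $c_{R_1},\dots,c_{R_K}$. By Corollary 13(1), the $n$ bits of $x_t$ can be computed from $t$ with $c_2n\sigma$ gates. From these bits, we evaluate all $K$ polynomials, with their coefficients hard-wired, and select the required row. For some constant $c_3$, the total size is at most
$$c_2n\sigma+c_3KB(d+\log Q). \tag{4}$$

Let $K=2^\kappa$ be the least power of two with $K\ge2c_2n/\zeta$. Then let $m=2^\mu$ be the least power of two such that
$$\mu\ge\frac\kappa\zeta,\qquad\frac{\mu}{\log\mu}\ge\frac{c_0}{\zeta},\qquad\frac m\mu\ge\frac{2c_3B(d+\log Q)}{\zeta}.$$
Condition (A1) holds by construction. Each term of (4) is at most $\zeta K\sigma/2$, which gives (A2).

All three inequalities are satisfied by some $\mu=O(d\log n+\gamma^{-2}\log(n/\gamma))$. Also $m\ge\mu\ge1/\zeta\ge100/\gamma^2$. Finally, $n$, $B$, and $\log Q$ are all at most $m$, so $\nu_X$ can be sampled in time $\mathsf{poly}(m)$. ◀

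### 4.2 From Refutation to Learning

The next lemma is the hybrid argument of [28, 32]. Let $\gamma=\eta/(24A)$, and take $m$ from Theorem 18.

▶ **Lemma 19.** *There is a $\mathsf{poly}(m)$-time procedure that draws $m-1$ examples from a distribution $\mathcal D'$ and outputs a circuit with MCSP gates computing some $g:\{0,1\}^n\to\{-1,0,1\}$. Suppose that $f$ has a $(d,A,\eta/12)$-representation and that $\mathbb E_{\mathcal D'}[yf(x)]\ge\eta/6$. Then, with probability at least $1/(2m)$,*
$$\mathbb E_{\mathcal D'}[y\,g(x)]\ge\frac1{2m}.$$

**Proof.** By Definition 4 and the triangle inequality, some polynomial $P$ in the representation satisfies
$$\big|\mathbb E_{\mathcal D'}[y\,\mathrm e(P(x))]\big|\ge\frac{\eta}{12A}=2\gamma .$$
By Chebyshev's inequality, a sample of size $m$ satisfies Eq. (3) except with probability at most $1/(m\gamma^2)\le0.01$.

Let $p_i$ be the probability that the test of Theorem 18 outputs "correlative" on $m$ examples whose first $i$ labels are kept and whose other labels are replaced by uniform signs. Then $p_m\ge0.98$ and $p_0\le0.02$.

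The procedure picks a uniform $i\in\{1,\dots,m\}$ and fixes random coins for the test. It draws examples for all positions other than $i$, and replaces the labels after position $i$ by uniform signs. Let $a(x,y)\in\{0,1\}$ indicate that the test outputs "correlative" when $(x,y)$ is put in position $i$. The procedure outputs
$$g(x)=a(x,1)-a(x,-1).$$

We have $y\,g(x)=2a(x,y)-\big(a(x,1)+a(x,-1)\big)$. Hence the expected correlation of $g$ with the label is
$$\frac2m\sum_{i=1}^m(p_i-p_{i-1})=\frac{2(p_m-p_0)}{m}\ge\frac1m .$$
The correlation never exceeds $1$, so it is at least $1/(2m)$ with probability at least $1/(2m)$. ◀

We now boost by a potential argument. Letting the booster step along the negation of its current hypothesis is an idea from agnostic boosting [24, 12].

▶ **Lemma 20.** *For every distribution $\mathcal D$ and every $f$ with a $(d,A,\eta/12)$-representation, the procedure of Lemma 19 can be used to find a circuit $h$ with MCSP gates such that*
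$$\mathsf{err}_{\mathcal D}(h)\le(1+\eta)\,\mathsf{err}_{\mathcal D}(f)+\varepsilon$$
*with probability at least $1-\delta$. Given an MCSP oracle, this takes time $\mathsf{poly}(m,1/\varepsilon,\log(1/\delta))$.*

**Proof.** We prove the bound with $2\varepsilon$ in place of $\varepsilon$, which suffices after rescaling. Define
$$\phi(s)=\begin{cases}1/2-s&s\le0,\\(1-s)^2/2&0\le s\le1,\\0&s\ge1.\end{cases}$$
This function is nonnegative, and its derivative is 1-Lipschitz.

We maintain a real-valued function $H$, initially $0$. Set
$$h=\mathrm{sign}(H),\qquad\Phi(H)=\mathbb E_{\mathcal D}[\phi(yH(x))],\qquad w(x,y)=-\phi'(yH(x))\in[0,1],$$
where $\mathrm{sign}(0)=1$. Let $\bar w=\mathbb E_{\mathcal D}[w]$. When $\bar w>0$, let $\mathcal D_w$ be the distribution with density $w/\bar w$ relative to $\mathcal D$. Write $e_h=\mathsf{err}_{\mathcal D}(h)$ and $e_f=\mathsf{err}_{\mathcal D}(f)$, and call $H$ *bad* if $e_h>(1+\eta)e_f+\varepsilon$.

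**Claim.** *If $H$ is bad, then $\bar w>\varepsilon$, and one of $f$ and $-h$ has correlation at least $\eta/6$ with the label under $\mathcal D_w$.*

To prove the claim, note that $w=1$ wherever $h$ errs. Hence $\bar w\ge e_h>\varepsilon$, and
$$\mathbb E_{\mathcal D}[w\,y\,(-h(x))]=2e_h-\bar w,\qquad\mathbb E_{\mathcal D}[w\,y\,f(x)]\ge\bar w-2e_f .$$
If $\bar w\ge3e_h$, the second quantity is at least $\bar w/3$. Otherwise, the two quantities sum to at least
$$2(e_h-e_f)\ge\frac{2\eta}{1+\eta}\,e_h\ge\eta e_h\ge\frac{\eta\bar w}3 .$$
In both cases, one of them is at least $\eta\bar w/6$. This proves the claim.

**One round.** Let $\tau$ be a power of two with $\varepsilon/(4m)<\tau\le\varepsilon/(2m)$, and let $r=4/\tau^2+1$. A round consists of three steps.

1. Run the procedure of Lemma 19 on $\mathcal D_w$ a total of $O(m\log(r/\delta))$ times. Obtain its examples by keeping each sample from $\mathcal D$ with probability $w$. If $O(m^2\varepsilon^{-1}\log(r/\delta))$ samples do not suffice, end the round with $H$ unchanged.
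2. For each output $g$, and also for $g=-h$, estimate $\mathbb E_{\mathcal D}[w\,y\,g(x)]$ to within $\tau/4$ from fresh samples.
3. Take the $g$ with the largest estimate, and replace $H$ by $H+(\tau/2)g$.

Suppose that $H$ is bad. We use the claim, Lemma 19, and the inequality $\eta/6\ge1/(2m)$. Except with probability $\delta/(2r)$, Step 1 finishes, some candidate has $\mathbb E_{\mathcal D}[w\,y\,g(x)]\ge\bar w/(2m)\ge\tau$, and all estimates are accurate. The chosen $g$ then has value at least $\tau/2$. Since $|g|\le1$ and $\phi'$ is 1-Lipschitz,
$$\Phi\Big(H+\frac\tau2g\Big)\le\Phi(H)-\frac\tau2\cdot\frac\tau2+\frac12\Big(\frac\tau2\Big)^2=\Phi(H)-\frac{\tau^2}8 .$$

**The output.** We run $r$ rounds. Since $\Phi(0)=1/2$ and $\Phi\ge0$, with probability at least $1-\delta/2$ some round starts with an $H$ that is not bad. Estimate the errors of all the hypotheses $\mathrm{sign}(H)$ encountered to within $\varepsilon/2$, with total failure probability $\delta/2$, and output the best one. Its error is at most $(1+\eta)e_f+2\varepsilon$.

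Each round extends the circuit for $H$ by one addition and either one circuit from Lemma 19 or one sign test. The sizes and the running time are therefore polynomial, as claimed. ◀

### 4.3 Representations of Concept Classes

▶ **Lemma 21.** *Every degree-$d$ polynomial over $\mathbb F_2$ has a $(d,1,0)$-representation. Every conjunction has a $(1,3,0)$-representation.*

**Proof.** For a polynomial $p$ over $\mathbb F_2$, view its coefficients as integers. Then $(-1)^{p(x)}=\mathrm e(p(x)/2)$.

For a conjunction, let $F(x)$ be the number of its literals that are false. This is a polynomial of degree at most $1$. If $q$ exceeds the number of literals, the conjunction in $\pm1$ notation equals
$$1-\frac2q\sum_{j=0}^{q-1}\mathrm e(jF(x)/q).$$
◀

▶ **Lemma 22.** *Fix $a$. For every $\eta\in(0,1)$, each $f\in\mathcal C_a$ has a $(d,A,\eta/12)$-representation with $d=(\log(n/\eta))^{O(1)}$ and $A=O(\log n)$.*

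**Proof.** Let $f$ be the majority of $\{0,1\}$-valued circuits $g_1,\dots,g_s$, where $s\le n^a$, and put $q=s+1$. Then $f=\psi(g_1+\dots+g_s)$, where $\psi:\mathbb Z_q\to\{\pm1\}$ equals $-1$ exactly on an interval.

Expand $\psi(v)=\sum_{j=0}^{q-1}\alpha_j\,\mathrm e(jv/q)$. We have $|\alpha_0|\le1$. For $j\ne0$, summing a geometric series gives
$$|\alpha_j|\le\frac{2}{q\,|\sin(\pi j/q)|}\le\frac1{\min\{j,q-j\}} .$$
Hence $\sum_j|\alpha_j|\le A$, where $A=\lceil3+2\ln q\rceil$.

Apply Theorem 14 to each $g_i$ with a common parameter $\lambda$, obtaining $F_i$, $k_i$, and $E_i$. Let $r_j=\lfloor2^\lambda j/q\rfloor$, so that $0\le r_j<2^\lambda$, and define
$$P_j=\sum_{i=1}^s\frac{r_jF_i}{2^{k_i+\lambda}} .$$
Modulo $1$, the $i$-th summand equals
$$\frac{r_j\,g_i(x)}{2^\lambda}+\frac{r_jE_i(x)}{2^{k_i+\lambda}} .$$
The first term is within $2^{-\lambda}$ of $j\,g_i(x)/q$. The second has absolute value at most $2^{-\lambda}$. Summing over $i$ and then over $j$, we get
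$$\Big|f(x)-\sum_j\alpha_j\,\mathrm e(P_j(x))\Big|\le2\pi As\,2^{1-\lambda}.$$
This is at most $\eta/12$ for some $\lambda=O(\log(n/\eta))$. The degree bound follows from Theorem 14. If it exceeds $n$, we pass to multilinear polynomials and take $d=n$. ◀

### 4.4 Refuting Constraint Systems of Linear Size

When each constraint involves few variables, the examples are cheap to store, and linearly many constraints suffice.

▶ **Theorem 23.** *Fix $k\ge1$ and $0<\gamma\le1/2$. There are a constant $\Delta_0=O(k/\gamma^2)$ and a randomized polynomial-time test with an MCSP oracle such that the following holds for all large $n$ and all powers of two $m\ge\Delta_0n$. Let $\chi_1,\dots,\chi_m$ be arbitrary products of $k$ variables from $z_1,\dots,z_n$. On input $(\chi_1,\dots,\chi_m,b)$:*

- *if some $z\in\{\pm1\}^n$ has $\big|\frac1m\sum_tb_t\chi_t(z)\big|\ge\gamma$, the test outputs "correlative" with probability at least $0.99$;*
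- *for at least $99\%$ of all $b$, it outputs "random" with probability at least $0.99$.*

**Proof.** Let $\nu$ be the distribution of the row $(z_0\chi_t(z))_{t\le m}$ for uniform $(z_0,z)\in\{\pm1\}^{n+1}$. This is the uniform distribution on a subgroup of $\{\pm1\}^m$.

In the first case of the theorem, some member $c^*$ of this subgroup has $\mathrm{avg}(b\cdot c^*)\ge\gamma$. Taking $c'=c\cdot c^*$ shows that $\nu$ $\gamma$-absorbs $b$. It remains to verify the conditions of Theorem 16.

Consider a table of $K$ rows from the support of $\nu$. By Corollary 13(1), the indices of the variables of $\chi_t$ can be computed from $t$ with $c_2k\lceil\log n\rceil\sigma$ gates. The value of a given variable in a given row is a function of $\kappa+\lceil\log n\rceil$ bits, so it costs $O(Kn/\log n)$ gates. We use $k$ copies of this lookup, and $O(K+k)$ further gates for $z_0$ and the product. The total is at most
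$$c_2k\lceil\log n\rceil\,\sigma+O(kKn/\log n).$$

Let $K$ be the least power of two with $K\ge2c_2k\lceil\log n\rceil/\zeta$. Then the first term is at most $\zeta K\sigma/2$. For $n\ge\Delta_0$, we have $\sigma=m/\log m\ge\Delta_0n/(2\log n)$. So the second term is also at most $\zeta K\sigma/2$, for a suitable $\Delta_0=O(k/\zeta)$. This proves (A2).

Condition (A1) holds for large $n$, because $\kappa=\log\log n+O(1)$ and $\mu\ge\log n$. ◀

**Proof of Theorem 8.** We use the standard reduction from SAT refutation to XOR refutation; see [10, 11]. Let $\Delta$ be twice the largest $\Delta_0$ that Theorem 23 gives for $\gamma=1/7$ and $k\le3$. Discard fewer than half of the clauses so that their number $m$ is a power of two. A satisfiable formula remains satisfiable.

Let clause $t$ have variables $i(t,1),i(t,2),i(t,3)$ and signs $s_{t,1},s_{t,2},s_{t,3}\in\{\pm1\}$. Our convention is that its $p$-th literal is false when $s_{t,p}z_{i(t,p)}=1$. For each nonempty $J\subseteq\{1,2,3\}$, define
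$$b^J_t=\prod_{p\in J}s_{t,p},\qquad\chi^J_t(z)=\prod_{p\in J}z_{i(t,p)} .$$
Run the test of Theorem 23 on these seven systems. Output "unsatisfiable" exactly when all seven answers are "random".

Suppose that $z$ satisfies the formula. Then $\prod_p(1+s_{t,p}z_{i(t,p)})=0$ for every $t$. Expanding the product and averaging over $t$ gives
$$\sum_{J\ne\emptyset}\ \frac1m\sum_tb^J_t\chi^J_t(z)=-1 .$$
One of the seven terms has absolute value at least $1/7$. The corresponding test outputs "correlative" with probability at least $0.99$.

If the signs are uniform, then each $b^J$ is uniform. By a union bound, at least $93\%$ of the sign patterns satisfy the second guarantee of Theorem 23 for all seven systems. For each such pattern, all seven tests output "random" with probability at least $0.93$. ◀

## 5 Open questions

Does $\mathsf{MCSP}\in\mathsf{BPP}$ give a uniform polynomial-time algorithm that learns all of $\mathsf{P/poly}$ from random examples? Our test needs a distribution of cheap rows that absorbs every target concept. We build such distributions from abelian groups, and we know of no substitute for $\mathsf{TC}^0$ or $\mathsf{NC}^1$.

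Can the running time in Theorem 18 be made polynomial in $1/\gamma$? The exponent $1/\gamma^2$ arises because the circuit supplying the error pattern stores information slightly less efficiently than an optimal circuit for the whole table. A polynomial dependence would give polynomial-time distribution-free learning of DNF from $\mathsf{MCSP}\in\mathsf{BPP}$.

Finally, we rely on the fact that a small change to a truth table causes only a small change in circuit size. A natural property need not be stable in this way. Can Theorem 6 be obtained from an average-case algorithm for MCSP?

## References

1. L. Adleman. Two theorems on random polynomial time. *FOCS*, 1978.
2. E. Allender, H. Buhrman, M. Koucký, D. van Melkebeek, and D. Ronneburger. Power from random strings. *SIAM J. Comput.*, 35(6), 2006.
3. E. Allender, J. Grochow, D. van Melkebeek, C. Moore, and A. Morgan. Minimum circuit size, graph isomorphism, and related problems. *SIAM J. Comput.*, 47(4), 2018.
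4. A. Bhrushundi, K. Hosseini, S. Lovett, and S. Rao. Torus polynomials: an algebraic approach to ACC lower bounds. *ITCS*, 2019. Theorem numbering follows arXiv:1804.08176.
5. A. Banerjee, C. Peikert, and A. Rosen. Pseudorandom functions and lattices. *EUROCRYPT*, 2012.
6. E. Binnendyk, M. Carmosino, A. Kolokolova, R. Ramyaa, and M. Sabin. Learning with distributional inverters. *ALT*, 2022.
7. D. Boneh, K. Lewi, H. Montgomery, and A. Raghunathan. Key homomorphic PRFs and their applications. *CRYPTO*, 2013.
8. M. Carmosino, R. Impagliazzo, V. Kabanets, and A. Kolokolova. Learning algorithms from natural proofs. *CCC*, 2016.
9. M. Carmosino, R. Impagliazzo, V. Kabanets, and A. Kolokolova. Agnostic learning from tolerant natural proofs. *APPROX/RANDOM*, 2017.
10. U. Feige. Relations between average case complexity and approximation complexity. *STOC*, 2002.
11. S. Allen, R. O'Donnell, and D. Witmer. How to refute a random CSP. *FOCS*, 2015.
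12. V. Feldman. Distribution-specific agnostic boosting. *ICS*, 2010.
13. H. Goldberg and V. Kabanets. Improved learning from Kolmogorov complexity. *CCC*, 2023.
14. H. Goldberg, M. Nanashima, and I. C. Oliveira. Learning, compression, and meta-complexity. arXiv:2610.16535, 2026.
15. A. Golovnev, R. Ilango, R. Impagliazzo, V. Kabanets, A. Kolokolova, and A. Tal. $\mathsf{AC}^0[p]$ lower bounds against MCSP via the coin problem. *ICALP*, 2019.
16. F. Green, J. Köbler, and J. Torán. The power of the middle bit. *Structure in Complexity Theory*, 1992.
17. S. Hirahara. NP-hardness of learning programs and partial MCSP. *FOCS*, 2022.
18. S. Hirahara and R. Ilango. NP-hardness of the Minimum Circuit Size Problem from well-studied assumptions. *FOCS*, 2025.
19. S. Hirahara and M. Nanashima. On worst-case learning in relativized Heuristica. *FOCS*, 2021.
20. S. Hirahara and M. Nanashima. Complexity-theoretic universal inductive inference. ECCC TR25-092, 2025.
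21. S. Hirahara and R. Santhanam. On the average-case complexity of MCSP and its variants. *CCC*, 2017.
22. E. A. Hirsch and I. Volkovich. MCSP as an oracle: range avoidance and fixed-polynomial circuit lower bounds. arXiv:2612.32844, 2026.
23. R. Ilango, B. Loff, and I. C. Oliveira. NP-hardness of circuit minimization for multi-output functions. *CCC*, 2020.
24. A. Kalai and V. Kanade. Potential-based agnostic boosting. *NIPS*, 2009.
25. A. Karchmer. Distributional PAC-learning from Nisan's natural proofs. *ITCS*, 2024.
26. M. Kearns, R. Schapire, and L. Sellie. Toward efficient agnostic learning. *Mach. Learn.*, 17, 1994.
27. A. Klivans and R. Servedio. Learning DNF in time $2^{\tilde O(n^{1/3})}$. *J. Comput. Syst. Sci.*, 68(2), 2004.
28. P. Kothari and R. Livni. Improper learning by refuting. *ITCS*, 2018.
29. O. B. Lupanov. On an approach to the synthesis of control systems: the principle of local coding. *Problemy Kibernetiki*, 14, 1965.
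30. N. Pippenger. Information theory and the complexity of Boolean functions. *Math. Systems Theory*, 10, 1977.
31. A. Razborov and S. Rudich. Natural proofs. *J. Comput. Syst. Sci.*, 55(1), 1997.
32. S. Vadhan. On learning vs. refutation. *COLT*, 2017.
33. L. Valiant. A theory of the learnable. *Commun. ACM*, 27(11), 1984.
34. I. Wegener. *The Complexity of Boolean Functions*. Wiley–Teubner, 1987.
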